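\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\GN}{\mathrm{G}_N}

\begin{document}

\begin{center}
{\Large\bf A Coupling Proof of the Donsker Theorem for\\[4pt]
Products of Hilbert-Space-Valued Covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract:}
We give a short proof of the main theorem of Li, Hoch and Kosorok (2025):
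products of linear functionals of Hilbert-space-valued random elements, indexed
by unit balls, form a Donsker class when the product of the norms is square
integrable. In a product basis, the coordinates of the empirical process have
the same expected sum of squares as their Gaussian limit. Any coupling that
converges coordinate by coordinate therefore converges in mean square, by the
parallelogram law and Fatou's lemma. No tail estimate, equicontinuity criterion
or infinite-dimensional central limit theorem is used. The proof needs neither
the centering nor the marginal moments assumed in the original statement. We
also give short derivations of the eigenpair and regression expansions that the
theorem was designed to support.

\section{Introduction}\label{SEC:intro}

Curves, images and surfaces are commonly modeled as random elements of a Hilbert
space, and many procedures for such data are functions of empirical moments.
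Principal component analysis, for instance, is a function of the second moment.
Inference for these procedures calls for a central limit theorem that holds
uniformly over all directions in the space.

The object of this paper is the class of functions
\[
  f_h(z)=\prod_{k=1}^K\langle h_k,z_k\rangle_k,
  \qquad \|h_1\|_1\le1,\ \ldots,\ \|h_K\|_K\le1,
\]
evaluated at $Z=(Z_1,\ldots,Z_K)$, whose components lie in Hilbert spaces and
may be arbitrarily dependent. \citet[Theorem 2]{LHK} proved that this class is
Donsker if the $Z_k$ are separable, centered and square integrable and
$\E\prod_k\|Z_k\|_k^2<\infty$. They designate this as their main result and base
their theory of principal component regression on it. Their proof expands each
factor in a Karhunen--Lo\`eve series, truncates the series, telescopes the
products, covers the truncated balls by finite nets, and verifies a partition
criterion for asymptotic tightness.

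Classical results offer shorter routes. One can apply the Hilbert-space central
limit theorem \citep{Mourier} to $Z_1\otimes\cdots\otimes Z_K$, as
\citet{Dauxois} do for covariance operators; see \citet{Marcus} for Hilbert
balls as Donsker classes. One can also embed the class in an elliptical class
\citep[Section 2.13]{vdVW}. These reductions leave the difficulty inside the
cited result. Indeed, the case $K=1$ of the theorem is the Hilbert-space central
limit theorem. The usual proofs of the cited results project onto $r$
coordinates, bound the remainder uniformly in $n$, and remove the projection by
a tightness, equicontinuity or iterated-limit theorem; see \citet{Ferger} for a
recent instance. Another approach approximates indicators by smooth test
functions \citep{GineLeon}.

Closest to our argument is a line of work in which convergence of moments of the
norm upgrades finite-dimensional convergence to weak convergence. This principle
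is a distributional form of a theorem of F.~Riesz. It appears in
\citet{Grinblat} and \citet{Cremers} for processes with paths in $L^p$, and in
\citet{Kundu}, \citet[Section 5.1]{AGS} and \citet[Lemma 3.1]{LiuPages} for
Hilbert spaces. The proof of Riesz's theorem by Fatou's lemma is that of
\citet{Novinger}, and the link between second moments and mean-square couplings
is familiar from \citet{BickelFreedman}. We claim none of these ideas, nor the
use of product coordinates.

Our contribution is to combine them into a complete proof that needs no
truncation. We take an almost sure representation in the topology of
\emph{coordinatewise} convergence, where the ordinary multivariate central limit
theorem is all that is required. Convergence in norm then follows in one line,
equation~\eqref{EQN:fatou} below. The resulting proof removes two hypotheses from
the original statement and gives convergence in mean square under a coupling.

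Section~\ref{SEC:Donsker} states the Donsker theorem and compares the proof with
earlier ones. Section~\ref{SEC:PCR} applies it to estimated eigenpairs
(Section~\ref{SUBSEC:eigen}) and to the regression estimator
(Section~\ref{SUBSEC:reg}). Section~\ref{SEC:concl} discusses its scope. All
proofs are in the supplemental material; that of the main theorem is
Section~\ref{SUBSEC:mainproof}.

\section{The Donsker theorem for Hilbert-space-valued random elements}
\label{SEC:Donsker}

\subsection{Framework: Notation and Coordinatewise Coupling}

Write $P$ for the law of one observation, $\Pn$ for the empirical measure of $n$
independent copies, and $\G_n=\sqrt n(\Pn-P)$. For a class $\cF$ of
square-integrable functions, $\G$ is the centered Gaussian process on $\cF$ with
covariance $P(fg)-Pf\,Pg$. It exists by Kolmogorov's extension theorem, and we
assume nothing about its paths. The class is \emph{Donsker} if $\G$ has a version
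that is a tight Borel element of $\ell^\infty(\cF)$ and
$\E^*g(\G_n)\to\E g(\G)$ for every bounded continuous
$g:\ell^\infty(\cF)\to\R$. Here $\E^*$ is outer expectation, and
$\ell^\infty(\cF)$ carries the supremum norm $\|\cdot\|_\cF$.

Hilbert spaces are real and need not be separable. A random element is
\emph{separable} if it lies almost surely in a closed separable subspace. We
discard the null set on which some observation leaves that subspace; this changes
no outer expectation.

We use the following classical fact about sequences of real random variables. It
is the representation theorem of \citet{Skorokhod} for the product topology
\citep[Example 2.4 and Theorem 6.7]{Billingsley}.

\begin{theorem}\label{THM:coupling} (Coordinatewise almost sure representation)
Let $J$ be countable, and suppose the finite-dimensional distributions of
$S_n=(S_{nj})_{j\in J}$ converge to those of $S=(S_j)_{j\in J}$. Then some
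probability space carries $S_n'$ and $S'$, distributed as $S_n$ and $S$
respectively, such that almost surely $S_{nj}'\to S_j'$ for every $j\in J$.
\end{theorem}

Theorem~\ref{THM:coupling} involves no moments and gives no control in norm. For
example, it applies when $S_n$ is the $n$th unit vector of $\ell^2$ and $S=0$,
although this sequence is not tight in $\ell^2$. It thus leaves open the
uniformity that a Donsker theorem asserts.

\subsection{Main Result: Products of Linear Functionals}

\begin{theorem}\label{THM:main} (Donsker theorem for products)
For $1\le k\le K<\infty$, let $Z_k$ be a separable random element of a Hilbert
space $\cH_k$ with closed unit ball $\cB_k$. Put $F(z)=\prod_{k=1}^K\|z_k\|_k$
and assume $PF^2<\infty$. Then
\[
  \cF=\Big\{f_h(z)=\prod_{k=1}^K\langle h_k,z_k\rangle_k:\
  h\in\cB_1\times\cdots\times\cB_K\Big\}
\]
is Donsker.
\end{theorem}

\begin{remark} (Relation to the original statement)
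Theorem 2 of \citet{LHK} is this statement with the additional hypotheses
$\E Z_k=0$ and $\E\|Z_k\|_k^2<\infty$. Their Corollary 4 is the case $K=1$. Their
noncentered Corollary 5 is also included: its moment condition implies
$PF^2<\infty$, as one sees by multiplying the inequalities
$\|Z_k\|_k^2\le2\|Z_k-\E Z_k\|_k^2+2\|\E Z_k\|_k^2$.
\end{remark}

\begin{remark} (Comparison with earlier proofs)
The shortest earlier route known to us consists of product coordinates followed
by the projection proof of the Hilbert-space central limit theorem. Our proof
shares the coordinates and the multivariate central limit theorem with it. That
route must then introduce a truncation level, estimate the discarded
coordinates, and justify a second passage to the limit, by Prokhorov's theorem or
by an approximation argument such as \citet[Theorem 3.2]{Billingsley}. We replace
these steps by Theorem~\ref{THM:coupling} and the identity
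\[
  \E\|S_n'-S'\|^2=4\,\E\|S'\|^2-\E\|S_n'+S'\|^2 ,
\]
which holds because $\operatorname{Var}(\G_nf)$ does not depend on $n$. An upper
bound on the left side now needs only a lower bound on the last term, and Fatou's
lemma supplies that from coordinatewise convergence. There is a single limit,
$n\to\infty$, and no auxiliary parameter to choose.
\end{remark}

The same proof gives more than weak convergence.

\begin{corollary}\label{COR:L2} (Mean-square coupling)
Under the assumptions of Theorem~\ref{THM:main}, there are Borel elements $\G_n'$
and $\G'$ of $\ell^\infty(\cF)$, distributed as $\G_n$ and $\G$, with
$\E\|\G_n'-\G'\|_\cF^2\to0$. Moreover, $\E\|\G_n\|_\cF^2\le PF^2$ for every $n$,
and $\E\|\G_n\|_\cF^2\to\E\|\G\|_\cF^2$.
\end{corollary}

\section{Application to principal component regression}\label{SEC:PCR}

This section recovers Theorems 7(b), 10 and 16 of \citet{LHK}, under their
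assumptions. It plays no part in the proof of Theorem~\ref{THM:main}.

\subsection{Estimated Eigenpairs: Expansions and Gaussian Limits}
\label{SUBSEC:eigen}

Now let $Z$ take values in a single Hilbert space $\cH$. We write
$a^\top=\langle a,\cdot\rangle$, use $\top$ also for adjoints, and give operators
the operator norm. Put $\mu=\E Z$, $W=(Z-\mu)(Z-\mu)^\top$ and $V_0=\E W$. For a
nonrandom finite-rank orthogonal projector $\GN$, with $N=N(n)$, the covariance
estimator is
\[
  \widehat V_n=\GN\,\Pn\{(Z-\bar Z_n)(Z-\bar Z_n)^\top\}\,\GN,
  \qquad \bar Z_n=\Pn Z .
\]
Let $(\lambda_j,\phi_j)$ and $(\widehat\lambda_j,\widehat\phi_j)$ be the
eigenvalues, in decreasing order, and unit eigenvectors of $V_0$ and
$\widehat V_n$. Signs are chosen so that
$\langle\widehat\phi_j,\phi_j\rangle\ge0$. The assumptions are as follows.

\smallskip
\noindent(A1) (Setting) $Z$ is separable and $\E\|Z\|^2<\infty$.

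\noindent(A2) (Projection error)
$\delta_n=\E\|(I-\GN)(Z-\mu)\|^2=o(n^{-1})$.

\noindent(A3) (Simple eigenvalues) $\lambda_1>\cdots>\lambda_m>\lambda_{m+1}\ge0$
for a fixed finite $m$.
\smallskip

For $j\le m$, let $R_j$ vanish on $\phi_j$ and invert $\lambda_jI-V_0$ on the
orthogonal complement of $\phi_j$. It is bounded by (A3). Define
$L_{1j}(A)=R_jA\phi_j$ for bounded operators $A$. Since $Z-\mu$ is almost surely
orthogonal to the kernel of $V_0$,
\[
  L_{1j}(W)=\sum_{j'\ne j}(\lambda_j-\lambda_{j'})^{-1}
  \phi_{j'}\phi_{j'}^\top W\phi_j .
\]

\begin{theorem}\label{THM:eigen} (Covariance operator and leading eigenpairs)
If (A1)--(A3) hold and $\E\|Z\|^4<\infty$, then for $j\le m$,
\begin{align*}
  \sqrt n(\widehat V_n-V_0)&=\G_nW+o_P(1),\\
  \sqrt n(\widehat\lambda_j-\lambda_j)&=\phi_j^\top(\G_nW)\phi_j+o_P(1),\\
  \sqrt n(\widehat\phi_j-\phi_j)&=L_{1j}(\G_nW)+o_P(1).
\end{align*}
The left sides converge jointly to a tight centered Gaussian limit.
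\end{theorem}

\subsection{The Regression Estimator: Asymptotic Linearity}\label{SUBSEC:reg}

Suppose we observe independent copies of $(Y,X,Z)\in\R\times\R^d\times\cH$. Let
\[
  U=(1,X^\top,\langle\phi_1,Z\rangle,\ldots,\langle\phi_m,Z\rangle)^\top,
\]
and form $\widehat U$ by replacing each $\phi_j$ with $\widehat\phi_j$. The
estimator is
$\widehat\theta_n=\{\Pn(\widehat U\widehat U^\top)\}^{-1}\Pn(\widehat UY)$.

\smallskip
\noindent(A4) (Moments and rank) $\E Y^2$, $\E(\|U\|^2Y^2)$ and $\E\|U\|^4$ are
finite, and $\Sigma_0=P(UU^\top)$ is invertible.
\smallskip

Put $\theta_0=\Sigma_0^{-1}P(UY)$ and $\varepsilon=Y-\theta_0^\top U$. Let
$\iota_j\in\R^{1+d+m}$ be the coordinate vector in the position of
$\langle\phi_j,Z\rangle$, and let $\gamma_{0j}=\iota_j^\top\theta_0$.

\begin{theorem}\label{THM:reg} (Influence function of the regression estimator)
If (A1)--(A4) hold and $\E\|Z\|^4<\infty$, then
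\[
  \sqrt n(\widehat\theta_n-\theta_0)
  =\G_n\big[\Sigma_0^{-1}\{U\varepsilon+L_0(W)\}\big]+o_P(1),
\]
where
\[
  L_0(A)=\sum_{j=1}^m\big\{\iota_jP(\varepsilon Z^\top)
  -\gamma_{0j}P(UZ^\top)\big\}L_{1j}(A).
\]
Both $U\varepsilon$ and $L_0(W)$ are centered and square integrable, so the
estimator is asymptotically normal.
\end{theorem}

\begin{remark} (Form of the correction term)
The intercept, Euclidean and score blocks of $L_0$ are the terms $Q_1$, $Q_2$ and
$Q_3$ of \citet[Theorem 16]{LHK}.
\end{remark}

\section{Conclusions and discussions}\label{SEC:concl}

The Donsker property of products of linear functionals follows from
finite-dimensional convergence and the fact that normalized sums preserve total
variance. The argument is qualitative and gives no rate of convergence. It also
relies on square-summable coordinates, so it does not replace entropy methods for
general classes. For the covariance operator, the condition $PF^2<\infty$ is a
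fourth-moment condition on $Z$, which is why that moment appears in
Section~\ref{SEC:PCR}. We have not revisited the results of \citet{LHK} on almost
sure consistency, the projection diagnostic, component selection or the
bootstrap.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
{\large Supplemental Materials for ``A Coupling Proof of the Donsker Theorem\\[2pt]
for Products of Hilbert-Space-Valued Covariates''}
\end{center}

\section{Technical Details}

\subsection{Proof of Theorem \ref{THM:coupling}}

This is a textbook result, and the reader may go directly to
Section~\ref{SUBSEC:mainproof}. We include a proof to show that it amounts to the
quantile coupling on the real line. Reduction to the line is a known device; see
\citet{BK}.

\begin{proof}
Take a countable dense set $D\subset\R$ containing no atom of any $S_j$. List
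$J\times D$ as $(j_i,q_i)_{i\ge1}$, and set
$c(x)=\sum_i3^{-i}\mathbf 1\{x_{j_i}>q_i\}$. Each partial sum of $c(S_n)$
converges in law to that of $c(S)$, and the series converges uniformly, so
$c(S_n)\to c(S)$ in law. The quantile functions $Q_n$ and $Q$ of these variables,
viewed as random variables on $(0,1)$, have the same respective laws and satisfy
$Q_n\to Q$ almost surely.

They lie almost surely in the compact set of sums $t=\sum_i3^{-i}t_i$ with
$t_i\in\{0,1\}$, on which every digit $t_i$ is continuous. The Borel map $b$ with
coordinates $b_j(t)=\sup\{q_i:j_i=j,\ t_i=1\}$ satisfies $b(c(x))=x$. Hence
$S_n'=b(Q_n)$ and $S'=b(Q)$ have the required laws, and $c(S_n')=Q_n$ and
$c(S')=Q$ almost surely. By continuity of the digits, almost surely
$\mathbf 1\{S_{nj}'>q\}\to\mathbf 1\{S_j'>q\}$ for all $(j,q)\in J\times D$.
Since $D$ is dense, $S_{nj}'\to S_j'$.
\end{proof}

\subsection{Proof of Theorem \ref{THM:main}}\label{SUBSEC:mainproof}

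\begin{proof}
\emph{Coordinates.} Let $J_k$ be an orthonormal basis of a closed separable
subspace $\cH_{k0}$ carrying $Z_k$. The set $J=J_1\times\cdots\times J_K$ is
countable, and $f_e\in\cF$ for $e\in J$. For $f\in\cF$ and
$z\in\prod_k\cH_{k0}$, multiplying the Parseval identities and Bessel
inequalities of the $K$ factors gives
\begin{equation}\label{EQN:parseval}
  f(z)=\sum_{e\in J}f(e)f_e(z),\qquad
  \sum_{e\in J}f(e)^2\le1,\qquad
  \sum_{e\in J}f_e(z)^2=F(z)^2 .
\end{equation}
By Cauchy--Schwarz, $(Tx)(f)=\sum_ef(e)x_e$ defines a linear contraction
$T:\ell^2(J)\to\ell^\infty(\cF)$. Put $S_n=(\G_nf_e)_{e\in J}$ and
$S=(\G f_e)_{e\in J}$. With $\|\cdot\|$ the $\ell^2(J)$ norm,
\begin{equation}\label{EQN:variance}
  \E\|S_n\|^2=\E\|S\|^2=\sum_{e\in J}\operatorname{Var}f_e(Z)\equiv v
  \le PF^2<\infty .
\end{equation}
Thus $S_n$ and $S$ are random elements of $\ell^2(J)$, whose Borel sets are
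generated by the coordinates. Since $\sum_e|f(e)f_e|\le F$, the first series in
\eqref{EQN:parseval} can be integrated term by term, and so $\G_n=TS_n$.

\emph{Coupling.} By the multivariate central limit theorem and
Theorem~\ref{THM:coupling}, there are copies $S_n'$ and $S'$ of $S_n$ and $S$
with $S_{ne}'\to S_e'$ almost surely for every $e$. The parallelogram law,
\eqref{EQN:variance} and Fatou's lemma for $\E\sum_e$ give
\begin{equation}\label{EQN:fatou}
  \limsup_n\E\|S_n'-S'\|^2
  =4v-\liminf_n\E\sum_e(S_{ne}'+S_e')^2
  \le4v-\E\sum_e(2S_e')^2=0 .
\end{equation}

\emph{Conclusion.} By \eqref{EQN:fatou}, for every bounded continuous $g$ on
$\ell^\infty(\cF)$,
\[
  \E^*g(\G_n)=\E g(TS_n')\longrightarrow\E g(TS').
\]
The limit $TS'$ is tight, because $T$ is continuous and every Borel law on the
complete separable space $\ell^2(J)$ is tight. Its finite-dimensional
distributions are the limits of those of $\G_n$, so it is a version of $\G$.
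\end{proof}

\subsection{Proof of Corollary \ref{COR:L2}}

\begin{proof}
Take $\G_n'=TS_n'$ and $\G'=TS'$. As $T$ is a contraction, \eqref{EQN:fatou}
gives the first claim and \eqref{EQN:variance} gives the second. The third
follows from the first by the triangle inequality in $L^2$.
\end{proof}

\subsection{Proof of Theorem \ref{THM:eigen}}

The perturbation step is the standard reduced-resolvent calculation \citep{Kato}.

\begin{proof}
Let $\sigma^2=\E\|Z-\mu\|^2$. We have
\[
  \widehat V_n=\GN\{\Pn W-(\bar Z_n-\mu)(\bar Z_n-\mu)^\top\}\GN,
\]
and $\|\GN xx^\top\GN-xx^\top\|\le2\|x\|\,\|x-\GN x\|$ for $x\in\cH$. By
Cauchy--Schwarz and (A2),
\[
  \E\|\widehat V_n-\Pn W\|\le2\sigma\delta_n^{1/2}+\sigma^2/n=o(n^{-1/2}).
\]
This proves the first expansion. Apply Theorem~\ref{THM:main} with $K=2$ and
$Z_1=Z_2=Z-\mu$. Bounded operators, viewed as bilinear forms on the unit ball
$\cB$, embed isometrically as a closed subspace of $\ell^\infty(\cB\times\cB)$.
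Hence $\G_nW$ converges in law, in operator norm, to a tight centered Gaussian
limit. In particular, $\Delta=\widehat V_n-V_0$ satisfies
$\|\Delta\|=O_P(n^{-1/2})$.

Fix $j\le m$ and let $\eta=\widehat\lambda_j-\lambda_j$. The min--max formula
gives $|\eta|\le\|\Delta\|$, and the eigenvalue equation reads
\begin{equation}\label{EQN:eigen}
  (\lambda_jI-V_0)\widehat\phi_j=(\Delta-\eta I)\widehat\phi_j .
\end{equation}
Write $\widehat\phi_j=a\phi_j+u$ with $u\perp\phi_j$ and $0\le a\le1$. Applying
$R_j$ to \eqref{EQN:eigen} gives $u=R_j(\Delta-\eta I)\widehat\phi_j$. Therefore
$\|u\|\le2\|R_j\|\,\|\Delta\|$ and $1-a\le1-a^2=\|u\|^2$, so that
$\|\widehat\phi_j-\phi_j\|=O(\|\Delta\|)$. Substituting this into the formula for
$u$ and using $R_j\phi_j=0$, we obtain
\[
  \widehat\phi_j-\phi_j=R_j\Delta\phi_j+O(\|\Delta\|^2).
\]
Similarly, the inner product of \eqref{EQN:eigen} with $\phi_j$ gives
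$\eta=\phi_j^\top\Delta\phi_j+O(\|\Delta\|^2)$. The remaining two expansions
follow. All the leading terms are bounded linear functions of $\G_nW$, which
gives the joint Gaussian limit.
\end{proof}

\subsection{Proof of Theorem \ref{THM:reg}}

\begin{proof}
Let $D_n=\sum_{j\le m}\iota_j(\widehat\phi_j-\phi_j)^\top$. Then
$\widehat U=U+D_nZ$, and $\|D_n\|=O_P(n^{-1/2})$ by Theorem~\ref{THM:eigen}.
Consequently $\Pn(\widehat U\widehat U^\top)\to\Sigma_0$ in probability. With
probability tending to one this matrix is invertible, and the normal equations
give
\begin{align*}
  \Pn(\widehat U\widehat U^\top)(\widehat\theta_n-\theta_0)
  &=\Pn\{(U+D_nZ)(\varepsilon-Z^\top D_n^\top\theta_0)\}\\
  &=\Pn(U\varepsilon)+D_n\Pn(\varepsilon Z)
    -\Pn(UZ^\top)D_n^\top\theta_0+O_P(n^{-1}).
\end{align*}
Here the remainder is at most $\|D_n\|^2\|\theta_0\|\,\Pn\|Z\|^2$ in norm.

Averages of independent copies of an integrable element of a separable Banach
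space converge almost surely to its mean \citep{Mourier}. This applies to
$\varepsilon Z$ and to each row of $UZ^\top$, which are integrable by
Cauchy--Schwarz. Replacing $\Pn$ by $P$ in the two terms containing $D_n$
therefore costs $o_P(n^{-1/2})$. Since $P(U\varepsilon)=0$ and
$D_n^\top\theta_0=\sum_j\gamma_{0j}(\widehat\phi_j-\phi_j)$,
Theorem~\ref{THM:eigen} yields
\[
  \Pn(\widehat U\widehat U^\top)\,\sqrt n(\widehat\theta_n-\theta_0)
  =\G_n\{U\varepsilon+L_0(W)\}+o_P(1).
\]
By (A4), $U\varepsilon$ is square integrable. So is $L_0(W)$, because $L_0$ is
bounded and $\|W\|=\|Z-\mu\|^2$. It is centered because
$L_{1j}(V_0)=\lambda_jR_j\phi_j=0$. The multivariate central limit theorem and
Slutsky's lemma complete the proof.
\end{proof}

\end{document}
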